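# Ignoring Satiation in Rebounding Bandits: UCB Locks In, Thompson Sampling Matches

Claude

*Autonomous unpublished manuscript*

## Abstract

In rebounding bandits, the reward of an item falls with use and recovers with rest. Standard bandit algorithms ignore these dynamics, and we ask what they end up recommending. One might expect falling rewards to push any reasonable learner toward variety. We show that UCB does the opposite. For every exploration constant and every positive noise level, its average reward converges almost surely to that of repeating a single item forever. Every item with a lower fully satiated reward is played only $\Theta(\log T)$ times, even if it beats the incumbent whenever it is rested. For almost every instance, Thompson sampling instead converges to the matching law, under which all items in use yield the same average reward. We then locate the boundary between the two behaviors. If the UCB index of an arm pulled $n$ times is randomly perturbed by order $n^{-a}$, then the algorithm locks in for $a>1$ and, for almost every instance, matches for $a<1$.

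## 1 Introduction

A listener tires of a song that is played repeatedly and enjoys it again after a break. Leqi, Kılınç-Karzan, Lipton and Montgomery [16] capture this with *rebounding bandits*, in which each arm carries a satiation level that follows a noisy linear dynamical system. They prove that cycling through identical arms is optimal under deterministic dynamics, and they give an algorithm that estimates unknown dynamics and plans with them. Their motivation is that most recommendation algorithms treat preferences as fixed.

This raises a prior question: *what do such algorithms do to a user who satiates?* There is a tempting answer. Playing an item lowers its empirical mean, so the learner moves on, and satiation should produce variety without being modeled. For UCB on identical arms without noise, this answer is exactly right, and UCB plays the optimal cycle.

Any amount of noise reverses the conclusion. UCB leaves an arm only after the current run has given back all of its early gains. Noise makes it leave slightly too late, so completed runs lower the empirical mean. A lower mean lengthens the next run, and the benefit of variety eventually disappears. Randomization prevents this by interrupting runs early.

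We contribute (i) the almost sure limit of UCB on rebounding bandits with any number of arms (§4.1); (ii) a discontinuity for identical arms, where UCB is optimal without noise and asymptotically as bad as the worst fixed sequence with noise (§4.2); (iii) convergence of Thompson sampling to the matching law (§5.1); and (iv) the threshold on randomization that separates the two limits (§5.2).

## 2 Related Work

Most work on action-dependent rewards designs algorithms that model the dependence [14, 18, 20]. For latent linear dynamics, regret $\tilde O(T^{2/3})$ [5] has recently been improved to $\tilde O(\sqrt T)$ [12]. A field study [17] tests the assumption of fixed preferences on human subjects. These results do not describe the limits of algorithms that ignore the dynamics.

With independent rewards, UCB [3] and Thompson sampling [21] are known to sample differently [13]. The closest result on this side is due to Boone [4], who shows that index policies play suboptimal arms in bursts while Thompson sampling does not. In that setting, bursts have no effect on the limiting average reward. The idea that an index policy leaves an arm at a low point of its index appears in Weber's prevailing charge [22] and in the hot stove effect [8]. We track it with the cumulative sum statistic of Page [19].

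The matching law comes from behavioral psychology [11]. Ashkenazi-Golan, Karos and Lehrer [2] obtain it for a greedy agent who knows payoffs that decline with past frequency. Payoff-based learning with a logit rule of fixed temperature is studied in [6, 15], and [24] includes an example with fatigue. The limits of misspecified Bayesian learners are studied in [9, 10], and those of misspecified Thompson sampling in [7]. Our Lyapunov function builds on the standard expected-maximum potential [1].

**Key Differences.** Here, rewards depend on the order of the pulls as well as on their frequencies. The exploration of each algorithm also vanishes at its own rate. We show that this rate determines the order of the pulls, and hence the limiting reward. To our knowledge, neither the lock-in of UCB nor the threshold has been established before.

## 3 Problem Setup

We use the model of [16]. There are $K\ge2$ arms. Arm $k$ has a base reward $b_k$, an exposure influence factor $\lambda_k>0$, and a satiation retention factor $\gamma_k\in(0,1)$. Let $\pi_t$ be the arm pulled at time $t$ and let $u_{k,t}=\mathbf 1\{\pi_t=k\}$. The satiation level $s_{k,t}$ is zero up to and including the first pull of arm $k$. From then on,
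$$s_{k,t+1}=\gamma_k(s_{k,t}+u_{k,t})+z_{k,t},\tag{1}$$
where the $z_{k,t}$ are independent $\mathcal N(0,\sigma_z^2)$ variables. The reward of arm $k$ is $\mu_{k,t}=b_k-\lambda_ks_{k,t}$, and only $\mu_{\pi_t,t}$ is observed. We assume $\sigma_z>0$ unless stated otherwise. Our object of study is the average reward $A_T=\frac1T\sum_{t\le T}\mu_{\pi_t,t}$.

**Policies.** Let $N_{k,t}$ and $\hat\mu_{k,t}$ be the number of pulls and the empirical mean of arm $k$ before time $t$. Each policy first pulls arms $1,\dots,K$ in order. It then maximizes the score $I_{k,t}+\rho_{k,t}Z_{k,t}$, where
$$I_{k,t}=\hat\mu_{k,t}+\sqrt{\frac{\alpha\log t}{N_{k,t}}},\qquad \rho_{k,t}=\kappa N_{k,t}^{-a},$$
and the $Z_{k,t}$ are independent copies of a variable $Z$. Ties go to the lowest-numbered arm. We call $I_{k,t}$ the index and its second term the bonus. We consider three policies:

- *UCB:* $\alpha>0$ and $\kappa=0$.
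- *Thompson sampling* (Gaussian, with a flat prior): $\alpha=0$, $\kappa>0$, $a=1/2$, and $Z$ is standard normal.
- *Dithered UCB:* $\alpha,\kappa,a>0$, and $Z$ is uniform on $[-1,1]$.

**Two Reference Values.** Put $D_k=\lambda_k\gamma_k/(1-\gamma_k)$. If arm $k$ is pulled forever, its expected reward decreases to its *floor* $f_k=b_k-D_k$. Let $f^*=\max_kf_k$.

If arm $k$ is instead pulled independently with probability $p$ at each step, its expected reward tends to $b_k-D_kp$. The *matching value* $\nu$ and the *matching frequencies* $p^*_k$ are defined by
$$p_k^*=\frac{(b_k-\nu)_+}{D_k},\qquad \sum_kp_k^*=1.\tag{2}$$
At these frequencies, every arm in use earns $\nu$ and no unused arm offers more. From (2), $\nu\ge f^*$. The inequality is strict exactly when at least two arms have $b_k>f^*$.

## 4 Ignoring Satiation with UCB

### 4.1 Lock-in

**Theorem 1.** *For every instance and every $\alpha>0$, UCB satisfies the following almost surely.*

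1. *The average reward $A_T$ converges to $f^*$.*
2. *Every arm with $f_k<f^*$ has $N_{k,T}=\Theta(\log T)$.*
3. *The number of $t\le T$ with $\pi_{t+1}\ne\pi_t$ is $o(T)$.*

The proofs of all results are in the appendices.

UCB thus ranks the arms by their floors alone. An arm with $f_k<f^*<b_k$ is pulled only logarithmically often, although after a long rest its expected reward exceeds that of the incumbent.

**Remark 1.** Theorem 1 is asymptotic. The constants in its proof deteriorate as $\sigma_z\to0$, and we make no claim about short horizons.

### 4.2 What Happens with Identical Arms?

**Corollary 1.** *Suppose that all arms share the parameters $b,\lambda,\gamma$. If $\sigma_z=0$, then UCB pulls the arms cyclically and is optimal for every horizon. If $\sigma_z>0$, then its average reward converges almost surely to $b-\lambda\gamma/(1-\gamma)$, the lowest long-run value of any fixed pull sequence.*

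In [16], planning for identical arms is identified with Max K-Cut on the time steps, with edge weights $\lambda\gamma^{|i-j|}$. In those terms, noiseless UCB finds a maximum cut, and noisy UCB finds a cut of weight $o(T)$.

## 5 Ignoring Satiation with Randomized Policies

### 5.1 Thompson Sampling

For a nonempty set $S$ of arms, define $\nu_S$ by $\sum_{k\in S}(b_k-\nu_S)/D_k=1$. Call $S$ *admissible* if $b_k>\nu_S$ for all $k\in S$.

**Assumption 1.** Distinct admissible sets have distinct values $\nu_S$.

Each $\nu_S$ is an affine function of the base rewards that depends on exactly the coordinates in $S$. For any fixed dynamics, the assumption therefore holds for all base rewards outside finitely many hyperplanes.

**Theorem 2.** *Under Assumption 1, Thompson sampling satisfies, almost surely,*
$$A_T\to\nu\qquad\text{and}\qquad N_{k,T}/T\to p_k^*\quad\text{for all }k.$$
*Without Assumption 1, $A_T$ converges almost surely to $\nu_S$ for some, possibly random, admissible set $S$.*

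**Remark 2.** Exactly identical arms violate Assumption 1, and for them we do not determine which $\nu_S$ occurs. Almost every small perturbation of their base rewards satisfies the assumption. The limit is then close to $b-D/K$, the value of a uniformly random cut, while the limit of UCB is close to $b-D$.

**Example 1.** The experiments of [16] use $b=(2,3,4,2,10)$, $\lambda=(1,3,3,2,2)$ and $\gamma=(.5,.5,.6,.7,.8)$. The floors are $(1,0,-\frac12,-\frac83,2)$, and the eighteen admissible sets have distinct values. UCB locks onto arm 5 and earns $2$ per step. Thompson sampling plays arms 3 and 5 with frequencies $.16$ and $.84$ and earns $3.28$. Planning remains valuable, since alternating these two arms earns about $4.38$.

### 5.2 How Much Randomness is Needed?

**Theorem 3.** *Consider dithered UCB with any $\alpha,\kappa>0$. If $a>1$, then Theorem 1 holds for it. If $0<a<1$, then Theorem 2 holds for it.*

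The critical scale is thus $1/n$, the influence of a single reward on an empirical mean. This is far below the statistical scale $1/\sqrt n$. For example, a dither of size $n^{-0.9}$ is negligible next to the UCB bonus, yet under Assumption 1 it moves the limit from $f^*$ to $\nu$.

The matching value also has an interpretation in terms of regret. Define the *external regret* along the realized trajectory as $\max_k\sum_{t\le T}\mu_{k,t}-TA_T$.

**Proposition 1.** *For every policy and every $\sigma_z\geq0$, almost surely,*
$$\liminf_{T\to\infty}\ \max_k\frac1T\sum_{t\le T}\mu_{k,t}\ \ge\ \nu.$$
*If the pull frequencies converge to $p^*$, then this maximum converges to $\nu$.*

Every policy with sublinear external regret therefore earns at least $\nu$. This includes the greedy policy of [16] for known deterministic dynamics. Under Assumption 1, Thompson sampling has external regret $o(T)$. UCB has linear external regret whenever $\nu>f^*$.

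## 6 Conclusions

Two standard algorithms can differ by a linear amount of reward once the user satiates. UCB loses the whole benefit of variety, whereas a very small amount of randomization restores the matching law. Three questions remain open. The first is the limit of dithered UCB at the critical exponent $a=1$. The second is whether Assumption 1 can be removed from Theorem 2. The third is how long lock-in takes as a function of the noise level.

## References

1. J. Abernethy, C. Lee, A. Sinha, A. Tewari. Online linear optimization via smoothing. COLT, 2014.
2. G. Ashkenazi-Golan, D. Karos, E. Lehrer. A taste for variety. arXiv:2405.00561.
3. P. Auer, N. Cesa-Bianchi, P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 2002.
4. V. Boone. The sliding regret in stochastic bandits: discriminating index and randomized policies. Preprint, 2023.
5. S. Choi, Y. Sattar, Y. Jedra, M. Fazel, S. Dean. Explore-then-commit for nonstationary linear bandits with latent dynamics. arXiv:2510.16208.
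6. R. Cominetti, E. Melo, S. Sorin. A payoff-based learning procedure and its application to traffic games. *Games and Economic Behavior*, 2010.
7. X. Dai, D. Chen, Y. Qian. Dynamic decision-making under model misspecification: a stochastic stability approach. arXiv:2602.17086.
8. J. Denrell, J. March. Adaptation as information restriction: the hot stove effect. *Organization Science*, 2001.
9. I. Esponda, D. Pouzo. Berk–Nash equilibrium: a framework for modeling agents with misspecified models. *Econometrica*, 2016.
10. I. Esponda, D. Pouzo, Y. Yamamoto. Asymptotic behavior of Bayesian learners with misspecified models. *Journal of Economic Theory*, 2021.
11. R. Herrnstein, D. Prelec. Melioration: a theory of distributed choice. *Journal of Economic Perspectives*, 1991.
12. T. Hwang, H. Choi, H. Ann, M. Oh. Block optimism for nonstationary bandits with latent linear dynamics. arXiv:2610.00911.
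13. A. Kalvit, A. Zeevi. A closer look at the worst-case behavior of multi-armed bandit algorithms. NeurIPS, 2021.
14. R. Kleinberg, N. Immorlica. Recharging bandits. FOCS, 2018.
15. D. Leslie, E. Collins. Individual Q-learning in normal form games. *SIAM Journal on Control and Optimization*, 2005.
16. L. Leqi, F. Kılınç-Karzan, Z. Lipton, A. Montgomery. Rebounding bandits for modeling satiation effects. NeurIPS, 2021.
17. L. Leqi et al. A field test of bandit algorithms for recommendations. arXiv:2304.09088.
18. Y. Mintz, A. Aswani, P. Kaminsky, E. Flowers, Y. Fukuoka. Nonstationary bandits with habituation and recovery dynamics. *Operations Research*, 2020.
19. E. Page. Continuous inspection schemes. *Biometrika*, 1954.
20. C. Pike-Burke, S. Grünewälder. Recovering bandits. NeurIPS, 2019.
21. W. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 1933.
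22. R. Weber. On the Gittins index for multiarmed bandits. *Annals of Applied Probability*, 1992.
23. D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.
24. Coarse learning in Markov decision problems. arXiv:2612.17088.

## Appendix A: Preliminaries

All statements hold almost surely. The positive constants $C$ and $c$ are deterministic, while $O(\cdot)$ and $o(\cdot)$ may depend on the sample path. The letter $J$ always denotes an interval of integers, and estimates for $J\subseteq[1,n]$ are uniform in $J$.

Let $\mathcal F_t$ be generated by the actions, observed rewards and perturbations before time $t$. Put $p_{k,t}=\mathbb P(\pi_t=k\mid\mathcal F_t)$. We use three standard martingale facts (see [23] for the underlying results).

**(M1)** Let $d_i$ be martingale differences that are conditionally sub-Gaussian with variance proxy $C\log^2(i+1)$. Then $\sum_{i\in J}d_i=O(|J|^{1/2}\log^2n)$ for $J\subseteq[1,n]$. This follows from the Azuma–Hoeffding inequality, a union bound and the Borel–Cantelli lemma. In particular, the sum is at most $\epsilon|J|+O(\log^4n)$ in absolute value, for each fixed $\epsilon>0$.

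**(M2)** A series of martingale differences converges on the event that its conditional variances are summable.

**(M3)** We have $\sum_{t<T}p_{k,t}\sim N_{k,T}$ whenever either side diverges (Lévy's extension of the Borel–Cantelli lemma). Also, $\sum_{t>K}p_{k,t}N_{k,t}^{-1-c}<\infty$ for every $c>0$, since its expectation is at most $\sum_nn^{-1-c}$.

Fix an arm and drop its subscript. Let $t_1<t_2<\cdots$ be its pull times, let $r_n$ be its $n$-th reward, and put $g_n=t_{n+1}-t_n$. Let $\mathcal G_n$ be the history at the moment when pull $n$ has been chosen but its reward has not been seen. By (1), $r_1=b$ and
$$r_{n+1}=b-\gamma^{g_n}(b+\lambda-r_n)+\eta_{n+1}.\tag{3}$$
The noise that enters an arm between two pulls does not affect any intervening decision. Hence, given $\mathcal G_{n+1}$, the variable $\eta_{n+1}$ is centered Gaussian with variance between $\lambda^2\sigma_z^2$ and $\lambda^2\sigma_z^2/(1-\gamma^2)$. We set $\eta_1=0$.

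**Lemma 1.** *Under each of the three policies, every arm is pulled infinitely often and all bonuses are $O(1)$. Moreover, $r_n$ and $\eta_n$ are $O(\sqrt{\log n})$, and for $J\subseteq[1,n]$,*
$$\sum_{i\in J}|r_i|\le C|J|+O(\log^4n),\qquad \sum_{i\in J}r_i^2\le C|J|+o(n).$$

*Proof.* By (3), $|r_{i+1}|\le\gamma|r_i|+C+|\eta_{i+1}|$, and hence $r_{i+1}^2\le\gamma r_i^2+C(1+\eta_{i+1}^2)$. The standardized $\eta_i$ are independent standard normal variables. The bounds on the rewards therefore follow from Gaussian tails, (M1) and the strong law of large numbers. In particular, all empirical means are bounded.

Under Thompson sampling, an arm with finitely many pulls would have $p_{k,t}$ bounded away from zero. This contradicts (M3).

For the other two policies, the perturbations are bounded. At some time in $[t/2,t)$, an arm with $\Omega(t)$ previous pulls is chosen. Its index is $O(1)$, so every bonus is $O(1)$ at that time. From then until time $t$, a bonus can at most double. Thus $N_{k,t}=\Omega(\log t)$ for every $k$. ∎

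## Appendix B: Proofs of Theorem 1 and of Theorem 3 for $a>1$

We treat both results together. Take $\alpha>0$, $\kappa\ge0$, $a>1$ and $|Z|\le1$, and fix an arm $k$. Write $y_n$ for the mean of $r_1,\dots,r_n$, and put $B_n=\sqrt{\alpha\log t_n/n}$. Let $\mathcal R=\{n\ge2:g_n>1\}$ be the set of pulls after which the arm rests.

Equation (3) can be written as
$$r_{i+1}-f=\gamma(r_i-f)+V_i+\eta_{i+1},\qquad V_i=(\gamma-\gamma^{g_i})(b+\lambda-r_i).$$
For $i\geq2$, the term $V_i$ vanishes unless $i\in\mathcal R$. Summing over $J\subseteq[2,n]$ and using (M1) gives
$$(1-\gamma)\sum_{i\in J}(r_i-f)=\sum_{i\in J\cap\mathcal R}V_i+O(|J|^{1/2}\log^2n).\tag{4}$$

Define the lead of arm $k$ by
$$G_t=I_{k,t}+\rho_{k,t}-\max_{j\ne k}(I_{j,t}-\rho_{j,t}).$$
For $t>K$, we have $G_t\ge0$ if $\pi_t=k$, and $G_t\le2\rho_{k,t}+2\rho_{j,t}$ if $\pi_t=j\ne k$. For $n\ge2$, define the threshold $\theta_n$ by
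$$G_{t_n+1}-G_{t_n}=(r_n-\theta_n)/n.$$
The empirical mean changes by $(r_n-y_{n-1})/n$, and nothing else in this difference depends on $r_n$. Hence $\theta_n$ is $\mathcal G_n$-measurable.

Raising the count lowers the bonus of arm $k$ by $B_n/(2n)+O(n^{-2})$ and lowers $\rho_k$ by $o(1/n)$. The growth of $\log t$ changes each bonus by $O(1/(t_n\log t_n))=o(1/n)$. Therefore
$$\theta_n=y_{n-1}+B_n/2+o(1)=y_n+B_n/2+o(1).\tag{5}$$

Finally, define a cumulative sum statistic by $Q_1=0$ and
$$Y_n=Q_{n-1}+r_n-\theta_n,\qquad Q_n=(Y_n)_+\mathbf 1\{n\notin\mathcal R\}.$$
The next lemma says that, with few exceptions, the arm rests only when this statistic is exhausted.

**Lemma 2.** *There are $\delta\in(0,1)$ and a set $\mathcal E\subseteq\mathcal R$ such that $|\mathcal E\cap[1,n]|\le Kn^{1-\delta}$ and $(Y_n)_+\to0$ along $\mathcal R\setminus\mathcal E$.*

*Proof.* We show by induction that $Y_n\le nG_{t_n+1}$. By the definition of $\theta_n$, it suffices to check that $Q_{n-1}\le nG_{t_n}$. If $Q_{n-1}=0$, this holds because $G_{t_n}\ge0$. Otherwise, $t_n=t_{n-1}+1$ and $Q_{n-1}=Y_{n-1}\le(n-1)G_{t_n}$.

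Choose $\delta$ with $a(1-\delta)>1$. Place $n\in\mathcal R$ in $\mathcal E$ if the arm chosen at time $t_n+1$ has at most $n^{1-\delta}$ previous pulls. Counting the pulls of such arms gives the bound on $\mathcal E$. For every other $n\in\mathcal R$,
$$Y_n\le nG_{t_n+1}\le4\kappa n^{1-a(1-\delta)}\to0.\qquad∎$$

**Lemma 3.** *We have $\liminf_n\theta_n\ge f$ and $\liminf_tI_{k,t}\ge f$.*

*Proof.* Put $\psi_n=y_n+B_n/2$. Since $I_{k,t}\ge\psi_{N_{k,t}}$, and by (5), it suffices to prove that $\liminf\psi_n\ge f$.

Given $n$, let $h\le n$ be the last index with $\psi_h\ge f$. Such an index exists because $\psi_1\ge b$. For $h<i\le n$, (5) gives $\theta_i\le f+o(1)$. If, in addition, $i$ is large and lies in $\mathcal R\setminus\mathcal E$, then
$$r_i\le\theta_i+Y_i<b+\lambda,$$
so $V_i\ge0$. The remaining terms $V_i$ total $O(n^{1-\delta}\sqrt{\log n})$ in absolute value. Since $iB_i$ increases with $i$, (4) yields
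$$n(\psi_n-f)\ge h(\psi_h-f)+\sum_{h<i\le n}(r_i-f)\ge-o(n).\qquad∎$$

The following lemma is where we need $\sigma_z>0$.

**Lemma 4.** *For each $x>0$ and all $J\subseteq[2,n]$,*
$$\sum_{i\in J}(r_i-\theta_i)\le-x\Big(|J\cap\mathcal R|-\frac{x|J|}{\lambda\sigma_z}\Big)+o(n).\tag{6}$$
*Consequently, for each $\epsilon>0$ there is $c>0$ such that, whenever $\theta_i\ge f+\epsilon$ throughout $J$,*
$$\sum_{i\in J}(r_i-\theta_i)\le-c|J|+o(n).\tag{7}$$

*Proof.* By definition,
$$r_i-\theta_i=Q_i-Q_{i-1}+(Y_i)_+\mathbf 1\{i\in\mathcal R\}-(Y_i)_-.$$
We first show that only the last term matters.

For $2\le i\le n$, let $J_i=(h,i]$, where $h<i$ is the last index with $Q_h=0$. Then $Y_i=\sum_{l\in J_i}(r_l-\theta_l)$ and $J_i\cap\mathcal R\subseteq\{i\}$. By (4),
$$(Y_i)_+\le\sum_{l\in J_i}(f-\theta_l)_++O(|J_i|^{1/2}\log^2n).$$
Lemma 3 gives $\sum_{l\le n}(f-\theta_l)_+=o(n)$, so $\max_{i\le n}Q_i=o(n)$. The intervals $J_i$ with $i\in\mathcal E$ are disjoint. By the Cauchy–Schwarz inequality,
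$$\sum_{i\in\mathcal E,\ i\le n}(Y_i)_+\le o(n)+O(n^{1-\delta/2}\log^2n)=o(n).$$
Lemma 2 handles the indices in $\mathcal R\setminus\mathcal E$. Hence
$$\sum_{i\in J}(r_i-\theta_i)\le-\sum_{i\in J}(Y_i)_-+o(n).$$

Given $\mathcal G_i$, the variable $Y_i$ is Gaussian with standard deviation at least $\lambda\sigma_z$. By (M1), at most $x|J|/(\lambda\sigma_z)+o(n)$ indices of $J$ have $|Y_i|\le x$. By Lemma 2, all but $o(n)$ indices of $J\cap\mathcal R$ have $Y_i\le x$. So at least $|J\cap\mathcal R|-x|J|/(\lambda\sigma_z)-o(n)$ indices of $J$ have $Y_i<-x$. This proves (6).

For (7), combine (4), Lemma 1 and the Cauchy–Schwarz inequality to get
$$\sum_{i\in J}(r_i-f)\le C\sqrt{|J\cap\mathcal R|\,|J|}+o(n).$$
Choose $\phi>0$ with $C\sqrt\phi\le\epsilon/2$. If $|J\cap\mathcal R|\le\phi|J|$, this bound gives (7) with $c=\epsilon/2$. Otherwise, (6) with $x=\phi\lambda\sigma_z/2$ gives (7) with $c=x\phi/2$. Take the smaller of the two constants. ∎

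**Lemma 5.** *For each $\epsilon>0$ there is a constant $M$ such that, for all large $t$, the inequality $N_{k,t}\ge M\log t$ implies $\hat\mu_{k,t}\le f+3\epsilon$.*

*Proof.* Take $c$ from (7). By Lemma 1, there is a constant $C_0$ with $|y_i|\le C_0$ for all large $i$. Choose $H$ with $(c/2)\log H>2C_0$, and set $M=\alpha H/c^2$. Suppose that $n=N_{k,t}\ge M\log t$. Then $B_i\le c$ for all $i\in[n/H,n]$.

Let $h$ be the last index in $[n/H,n]$ with $y_h\le f+2\epsilon$. If there is none, put $h=\lceil n/H\rceil$. For $h<i\le n$, (5) gives
$$f+\epsilon\le\theta_i\le y_{i-1}+c/2+o(1).$$
By (7), every partial sum $\sum_{h<i\le l}(r_i-y_{i-1}+c/2)$ with $l\le n$ is at most $o(n)$. Now sum by parts with the decreasing weights $1/i\le H/n$. Since $y_i-y_{i-1}=(r_i-y_{i-1})/i$, we obtain
$$y_n\le y_h-(c/2)\log(n/h)+o(1).$$
If no index with $y_h\le f+2\epsilon$ existed, this would force $y_n<-C_0$. Hence such an index exists, and $y_n\le f+2\epsilon+o(1)$. ∎

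*Proof of Theorem 1 and of Theorem 3 for $a>1$.* Suppose that $f_k<f^*$. Apply Lemma 5 with $\epsilon=(f^*-f_k)/5$, enlarging $M$ so that $\sqrt{\alpha/M}\le\epsilon$. For large $t$, if $N_{k,t}\ge M\log t$, then $I_{k,t}\le f^*-\epsilon$. By Lemma 3, another arm has index at least $f^*-o(1)$. The perturbations tend to zero, so arm $k$ is not pulled at such a time. Thus $N_{k,T}=O(\log T)$, and Lemma 1 gives the matching lower bound. This proves part 2.

Arms with $N_{k,T}<\sqrt T$ contribute only $O(\sqrt T)$ to the total reward and to the number of switches. For large $T$, every other arm has floor $f^*$ and a bonus of size $o(1)$. By Lemmas 3 and 5, its empirical mean is $f^*+o(1)$. This proves part 1.

For such an arm, let $n=N_{k,T}$ and $J=[\sqrt n,n]$. The same two lemmas give $\theta_i=f^*+o(1)$ uniformly on $J$. The left side of (6) is therefore $o(n)$. Hence $|J\cap\mathcal R|\le xn/(\lambda\sigma_z)+o(n)$ for every rational $x>0$, which proves part 3. ∎

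## Appendix C: Proofs of Theorem 2 and of Theorem 3 for $a<1$

We again treat both policies together, so that $\kappa>0$ and $0<a<1$. Define
$$q_{k,t}=\frac{b_k-\hat\mu_{k,t}}{D_k},\qquad n_t=N_{\pi_t,t}+1,\qquad \beta=\frac{1-a}2.$$
The sequence $n_t$ takes each value at most $K$ times, so $\sum_tn_t^{-1-c}<\infty$ for every $c>0$.

Shifting a score of scale $\rho$ by $h$ changes its law by at most $|h|/\rho$ in total variation. Multiplying its scale by $1+h$ changes the law by $O(|h|)$. In round $t$, the pulled arm's index moves by $O(n_t^{-1}\sqrt{\log n_t})$, and its scale changes by a factor $1+O(1/n_t)$. Every other index moves by $O(1/t)$, and all scales are at least $\kappa t^{-a}$. Since $n_t\le t$,
$$|p_{k,t+1}-p_{k,t}|+|q_{k,t+1}-q_{k,t}|=O(n_t^{-\beta}).\tag{8}$$
The choice probabilities thus move slowly, which allows satiation to average out.

### C.1 Averaging and a Lyapunov Function

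**Lemma 6.** *Fix an arm and drop its subscript. Let $w_t$ be $\mathcal F_t$-measurable, with $w_t=O(1)$ and $w_{t+1}-w_t=O(n_t^{-\beta})$. Then the following series converges:*
$$\sum_{t>K}w_t\Big(\hat\mu_{t+1}-\hat\mu_t-\frac{Dp_t(q_t-p_t)}{N_t+1}\Big).$$

*Proof.* Let $m_t=\mathbb E[\mu_t\mid\mathcal F_t]$ and $e_t=u_t(\lambda-\eta_{N_t+1})$. Induction on the pulls, as in (3), gives
$$b-m_t=\sum_{i<t}\gamma^{t-i}e_i.$$
Given $\mathcal F_t$, the action $\pi_t$ is independent of $\mu_t$. Hence $\mathbb E[e_t\mid\mathcal F_t]=\lambda p_t$ and $\mathbb E[e_t^2\mid\mathcal F_t]\le Cp_t$.

The increment $\hat\mu_{t+1}-\hat\mu_t$ has conditional mean $p_t(m_t-\hat\mu_t)/(N_t+1)$. Its conditional variance is $O(p_tN_t^{-3/2})$, by Lemma 1 and the bound $|b-m_t|\le|b+\lambda-r_{N_t}|$. By (M2) and (M3), it remains to prove that
$$\sum_tW_t(b-m_t-Dp_t)\quad\text{converges, where }W_t=\frac{w_tp_t}{N_t+1}.$$

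Set $W_t=0$ for $t\le K$. Then
$$\sum_{t\le T}W_t(b-m_t)=\sum_{i<t\le T}\gamma^{t-i}e_iW_t.$$
We replace $W_t$ by $W_i$ on the right. By (8), $W_{l+1}-W_l=O(n_l^{-\beta}/(N_l+1))$. If $e_i\ne0$, then $e_i=O(n_i^{\beta/2})$ and $N_l+1\ge n_i$ for all $l\ge i$. The sum of the absolute errors is therefore at most a finite multiple of
$$\sum_{i\le l}\gamma^{l-i}n_i^{-1+\beta/2}n_l^{-\beta}\le\sum_{i\le l}\gamma^{l-i}\big(n_i^{-1-\beta/2}+n_l^{-1-\beta/2}\big)<\infty.$$

Since $e_iW_i\to0$, the sum after replacement equals $\frac\gamma{1-\gamma}\sum_{i\le T}e_iW_i+o(1)$. By (M2) and (M3), this differs from $D\sum_{i\le T}p_iW_i$ by a convergent sequence. ∎

**Lemma 7.** *For every arm $k$,*
$$\sum_{t>K}\frac{p_{k,t}(p_{k,t}-q_{k,t})^2}{N_{k,t}}<\infty.\tag{9}$$
*Moreover, for each fixed $H$, as $t\to\infty$,*
$$\sup\big\{|\hat\mu_{k,t'}-\hat\mu_{k,t}|:\ t'\geq t,\ N_{k,t'}\le HN_{k,t}\big\}\to0.\tag{10}$$

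*Proof.* Let $\Phi(x,\rho)=\mathbb E\max_k(x_k+\rho_kZ_k)$. This function is convex in $x$ and nondecreasing in each $x_k$. By Jensen's inequality, it is also nondecreasing in each $\rho_k$. Its derivative in $x_k$ is the probability that arm $k$ attains the maximum, and this derivative is $1/\rho_k$-Lipschitz in $x_k$. Define
$$\Psi_t=\Phi(I_t,\rho_t)+\sum_k\frac{(b_k-\hat\mu_{k,t})^2}{2D_k}.$$
We pass from time $t$ to time $t+1$ in three steps.

1. Update the empirical mean of $j=\pi_t$ by its increment $h$. This raises $\Psi$ by at most $(p_{j,t}-q_{j,t})h+h^2/\rho_{j,t}+h^2/(2D_j)$. The last two terms are $O(n_t^{a-2}\log n_t)$, which is summable because $a<1$.
2. Increase the count of arm $j$. This cannot raise its bonus or its scale, so it cannot raise $\Psi$.
3. Replace $\log t$ by $\log(t+1)$. Each index rises by at most $C/(t\sqrt{N_{k,t+1}})\le CN_{k,t+1}^{-3/2}$. By convexity, $\Psi$ rises by at most $C\sum_kp_{k,t+1}N_{k,t+1}^{-3/2}$, which is summable by (M3).

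Up to summable terms, we have shown that
$$\Psi_{t+1}-\Psi_t\le\sum_k(p_{k,t}-q_{k,t})(\hat\mu_{k,t+1}-\hat\mu_{k,t}).$$
By (8), Lemma 6 applies with $w_t=p_{k,t}-q_{k,t}$. It gives
$$\Psi_T\le O(1)-\sum_{K<t<T}\sum_k\frac{D_kp_{k,t}(p_{k,t}-q_{k,t})^2}{N_{k,t}+1}.$$
Since $\Psi_T$ is bounded below, (9) follows.

For (10), apply Lemma 6 with $w_t=1$ and then the Cauchy–Schwarz inequality. One factor is the square root of a tail of (9). The other is the square root of $\sum_{t\le l<t'}p_{k,l}/N_{k,l}$, and this sum is at most $H+o(1)$ by (M3). ∎

### C.2 Convergence to an Admissible Set

For an admissible set $S$, put $p^S_k=(b_k-\nu_S)/D_k$ if $k\in S$, and $p^S_k=0$ otherwise.

**Lemma 8.** *There is an admissible set $S$ with $A_T\to\nu_S$. Under Assumption 1, we also have $N_{k,T}/T\to p_k^S$ for all $k$, and $\hat\mu_{k,T}\to\nu_S$ for $k\in S$.*

*Proof.* Since $N_{k,t}\le t$, (9) and Kronecker's lemma show that $p_{k,t}(p_{k,t}-q_{k,t})^2$ tends to zero in Cesàro mean. By (M3), so does $p_{k,t}\mathbf 1\{N_{k,t}\le\sqrt t\}$. Hence, for all $k$, both quantities tend to zero along a set $\mathcal T$ of times that has density one.

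Let $L_t=\max_kI_{k,t}$. Consider a subsequence of $\mathcal T$ along which $(L_t,p_t)$ converges, and let $S$ be the support of the limiting probability vector. For $k\in S$, the bonus tends to zero and $p_{k,t}-q_{k,t}\to0$. Also $I_{k,t}-L_t\to0$, because all scales tend to zero. So $S$ is admissible and the limit is $(\nu_S,p^S)$. We can therefore choose admissible sets $S_t$ such that, along $\mathcal T$,
$$(L_t,p_t)-(\nu_{S_t},p^{S_t})\to0,\qquad \max_{k\in S_t}|\hat\mu_{k,t}-\nu_{S_t}|\to0.$$

For $\xi>0$, let $\mathcal T_\xi$ consist of the times $t\in\mathcal T$ with $N_{k,t}\ge\xi t$ for all $k\in S_t$. The probabilities $p_{k,t}$ with $k\in S_t$ are eventually bounded below by a positive constant. By (M3), the complement of $\mathcal T_\xi$ thus has upper density at most $C\xi$. For small $\xi$, consecutive elements $t<t'$ of $\mathcal T_\xi$ eventually satisfy $t'\le2t$. Applying (10) to any $k\in S_t$ gives
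$$\nu_{S_{t'}}\ge\hat\mu_{k,t'}-o(1)=\nu_{S_t}-o(1).$$
There are finitely many admissible sets. So $\nu_{S_t}$ is eventually nondecreasing along $\mathcal T_\xi$, and hence eventually equals some $\nu_S$. This value does not depend on $\xi$, because the sets $\mathcal T_\xi$ are nested.

Fix $\epsilon>0$ and take $\xi$ small relative to $\epsilon$. Suppose that $T$ is large and $N_{k,T}\ge\epsilon T$. By (M3), the sum of $p_{k,t}$ over the times $t<T$ with $N_{k,t}\ge\epsilon T/2$ is at least $\epsilon T/2-o(T)$. One of these times must lie in $\mathcal T_\xi$ and have $k\in S_t$. By (10), $\hat\mu_{k,T}=\nu_S+o(1)$. As $\epsilon$ is arbitrary, $A_T\to\nu_S$.

Under Assumption 1, we have $S_t=S$ eventually along each $\mathcal T_\xi$. Letting $\xi\to0$ and using (M3) gives the limiting frequencies. The previous paragraph then gives the limits of the empirical means. ∎

### C.3 No Profitable Arm is Left Out

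**Lemma 9.** *Under Assumption 1, the set $S$ of Lemma 8 satisfies $b_k\le\nu_S$ for all $k\notin S$.*

*Proof.* Suppose that $k\notin S$ and $\Delta=b_k-\nu_S>0$. Fix $j\in S$. By Lemma 8,
$$N_{j,t}=\Theta(t),\qquad N_{k,t}=o(t),\qquad \rho_{j,t}/\rho_{k,t}\to0,\qquad I_{j,t}\to\nu_S.$$
We study the scaled gap $x_t=(I_{k,t}-I_{j,t})/\rho_{k,t}$.

*Step 1: unlikely pulls earn nearly the base reward.* Use the notation of (3) for arm $k$, and fix $\epsilon\in(0,1)$. Given the history through the $i$-th reward, each event $\{g_i=g,\ p_{k,t_i+g}\le\epsilon\}$ has probability at most $\epsilon$. Hence the variable
$$\gamma^{g_i}\,\mathbf 1\{p_{k,t_{i+1}}\le\epsilon\}\,\min\{|b+\lambda-r_i|,\log i\}$$
has conditional mean at most $C\epsilon(1+|r_i|)$. By Lemma 1, the truncation is inactive for large $i$.

Let $J\subseteq[2,n]$ be an interval of pulls, all made at times when $p_{k,t}\le\epsilon$. By (3), (M1) and Lemma 1,
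$$\sum_{i\in J}(b_k-r_i)\le C\epsilon|J|+O(\log^4n),$$
where $C$ does not depend on $\epsilon$. Only finitely many values of $\Delta$ are possible, so we may fix a deterministic $\epsilon$ with $C\epsilon\le\Delta/2$. Then
$$\sum_{i\in J}(r_i-\nu_S)\ge\Delta|J|/2-O(\log^4n).\tag{11}$$

*Step 2: choice probabilities.* Choose $x^-<x^+<0$ and $\delta>0$ such that $\mathbb P(Z>-x^+)=\epsilon/2$ and $c:=\frac12\mathbb P(Z>\delta-x^-)>0$. We claim that, for large $t$,
$$x_t\le x^+\ \Rightarrow\ p_{k,t}\le\epsilon,\qquad\quad x_t\ge x^-\ \Rightarrow\ p_{k,t}\ge c\,p_{j,t}.\tag{12}$$
The first implication holds because arm $k$ must beat arm $j$, and $\rho_{j,t}/\rho_{k,t}\to0$.

For the second, condition on the best score among the remaining arms and write it as $I_{j,t}+v\rho_{k,t}$, with $v=-\infty$ if $K=2$. Arm $k$ wins if $Z_{j,t}\le0$ and $Z_{k,t}>\max\{v,\delta\}-x^-$. If $v\le\delta$, this event has probability at least $c$. If $v>\delta$, arm $j$ can win only when $Z_{j,t}\geq v\rho_{k,t}/\rho_{j,t}$. For large $t$, this threshold exceeds $v-x^-$ for all $v>\delta$, so arm $k$ is at least half as likely to win as arm $j$. This proves (12).

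*Step 3: the gap cannot fall across $[x^-,x^+]$.* One round changes $I_{k,t}-I_{j,t}$ by $o(\rho_{k,t})$ and changes $\rho_{k,t}$ by a factor $1+o(1)$. If there were infinitely many downcrossings, there would thus be arbitrarily large $t<t'$ with
$$x_t\ge x^+-o(1),\qquad x^-\le x_l\le x^+\ \text{ for }t\le l<t',\qquad x_{t'}<x^-.$$

Let $\ell$ and $\ell'$ be the numbers of pulls of arms $k$ and $j$ in $[t,t')$, and put $n=N_{k,t'}$. By (12), each round in this interval in which one of the two arms is pulled selects $k$ with conditional probability at least $c/(1+c)$. Applying (M1) along the rounds in which $j$ or $k$ is pulled gives
$$\ell'\le C\ell+O(\log^4t').$$

Let $\tilde I_k$ and $\tilde I_j$ be the indices at time $t'$, computed with $\log t$ in place of $\log t'$. Since $n\le N_{j,t'}$, we have $I_{k,t'}-I_{j,t'}\ge\tilde I_k-\tilde I_j$.

For arm $k$, the product of the count and the bonus is nondecreasing in the count. So $n\tilde I_k$ is at least $(n-\ell)I_{k,t}$ plus the sum of the $\ell$ new rewards. Since $I_{k,t}=\nu_S+o(1)$, (11) and (12) give
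$$\tilde I_k-I_{k,t}\ge\frac{\Delta\ell/3-O(\log^4n)}n.$$
For arm $j$, the bonus with $\log t$ held fixed does not increase. Lemma 1 gives
$$\tilde I_j-I_{j,t}\le\frac{C\ell'+O(\log^4t')}{N_{j,t'}}.$$
Combining these bounds, and using $n=o(t')$ and $a<1$, we obtain
$$x_{t'}\rho_{k,t'}\ge x_t\rho_{k,t}+\frac{\Delta\ell}{4n}-o(\rho_{k,t'}).$$
Finally, $0\le\rho_{k,t}-\rho_{k,t'}\le\rho_{k,t}\,\ell/n=o(\ell/n)$. Hence $x_{t'}\ge x_t-o(1)\ge x^+-o(1)$, which contradicts $x_{t'}<x^-$.

*Step 4: conclusion.* By Step 3, either $x_t\ge x^-$ for all large $t$, or $x_t\le x^+$ for all large $t$. In the first case, (12) and (M3) give $N_{k,t}=\Omega(t)$, contrary to $k\notin S$. In the second case, (11) and (12) give $\liminf_t\hat\mu_{k,t}\ge\nu_S+\Delta/2$. But then $\hat\mu_{k,t}\le I_{k,t}\le I_{j,t}\to\nu_S$, which is again a contradiction. ∎

*Proof of Theorem 2 and of Theorem 3 for $a<1$.* Lemma 8 gives the statement without Assumption 1. With the assumption, Lemma 9 shows that $\nu_S$ solves (2). Hence $\nu_S=\nu$ and $p^S=p^*$. ∎

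## Appendix D: Additional Proofs

*Proof of Corollary 1.* Let $\sigma_z=0$, and suppose that play has been cyclic so far. The $n$-th reward of every arm is $b-\lambda\sum_{i=1}^{n-1}\gamma^{Ki}$, which decreases with $n$. An arm with fewer pulls thus has both a higher empirical mean and a higher bonus, and arms with equal counts tie. So UCB continues the cycle. The cycle is optimal for every horizon by [16, Lemma 1 and Theorem 1].

For $\sigma_z>0$, apply Theorem 1. Under a fixed pull sequence, expected satiation never exceeds $\gamma/(1-\gamma)$, so no such sequence has a lower long-run value. ∎

*Proof of Proposition 1.* The partial sums of $z_{k,t}$ up to time $T$ are $o(T)$, and $s_{k,T}=O(\sqrt{\log T})$. Summing (1) therefore gives
$$\frac1T\sum_{t\le T}\mu_{k,t}=b_k-D_k\frac{N_{k,T}}T+o(1).$$
For each $T$, some arm with $p_k^*>0$ has $N_{k,T}/T\le p_k^*$. For that arm, the right side is at least $\nu-o(1)$. If the frequencies converge to $p^*$, then the right side converges to $\min\{b_k,\nu\}$ for every $k$, and the maximum of these limits is $\nu$. ∎
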